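# Rank-2 Universality for Orthonormal Bases by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthonormal basis of a function space can be adapted to a task by moving it along an ordinary differential equation (ODE) with a skew-adjoint generator. Kamkari, Nabizadeh, and Solomon showed that generators of rank 2 suffice to approximate every element of the Hilbert-Schmidt orthogonal group. Their proof combines the spectral theorem, a Givens factorization, and a chain of ODEs joined by bump functions. We give a short proof of the same theorem that uses none of these. For a target $e^S$, we write down one generator, $\frac12(Su\otimes u-u\otimes Su)$, where $u(t)$ is a finite cosine series. Its time average is close to $S$, so running it at high frequency brings the flow close to $e^S$. The verification rests on the orthogonality of cosines and a telescoping sum. The generator is smooth, has rank exactly 2 at all times, and comes with an explicit error bound.

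## 1 Introduction

Orthonormal bases (ONBs) turn computations with functions into computations with coefficients, and a basis suited to the problem needs fewer of them. Kamkari, Nabizadeh, and Solomon [1] learn such bases by rotating a reference ONB along an ODE whose generator is a low-rank neural operator. Their main theorem [1, Theorem 1] justifies the low rank: even rank-2 generators yield a dense set of rotations.

The proof in [1] takes the target rotation apart into planar rotations and then reassembles them in time. The theorem, however, asks only for an approximation, and each target is by definition an exponential $e^S$. This raises a question:

> *Can a suitable rank-2 generator be read off from $S$, without decomposing the target?*

It can. Rank is not preserved by averaging, and a rapidly oscillating generator acts like its average. It therefore suffices to find a loop of rank-2 operators whose mean is close to $S$. The condition on the mean is linear, and we meet it by applying $S$ to a vector whose coordinates oscillate at distinct frequencies.

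This paper contributes: (i) a closed formula for an approximating generator; (ii) an elementary, self-contained proof of the approximation theorem of [1]; and (iii) from the same computation, constant rank, smoothness, and an error bound.

## 2 Related Work

**Rank-2 universality.** The closest work is [1, Appendix A], which contains the only earlier proof of the theorem that we know. It introduces a subgroup of finite-dimensional rotations and proves two lemmas. The first reaches each element of this subgroup by factoring it into Givens rotations and switching them on in turn. The second shows that the subgroup is dense, using the spectral theorem for compact skew-adjoint operators. We use neither lemma.

**Product formulas and averaging.** Reachability for ODEs on Lie groups is a classical topic in control theory [2]. Lonigro [3] recently treated rank-one controls in infinite dimensions, in the strong operator topology. Repeating a short motion many times to approximate an exponential goes back to the Lie product formula, whose telescoping proof [4, §VIII.8] we borrow. D'Alessandro [5, §3] uses this device, in the Frobenius norm, to construct controls on compact matrix groups. Burgarth et al. [6, §2.1] give operator-norm averaging bounds for periodic generators on Hilbert space. The averaging principle is thus well known, and we prove the short Hilbert-Schmidt estimate that we need.

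**Probing signals.** Recovering information about an operator from vectors with identity covariance is the idea behind Hutchinson's trace estimator [7]. Sinusoids of distinct frequencies serve as deterministic probes in extremum seeking and quasi-stochastic approximation [8]. Our contribution is to observe that the skew-symmetrized response to such a probe is already an admissible generator, so that averaging proves the theorem of [1] directly.

## 3 Mathematical Preliminaries

**Function spaces.** Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space, such as the space $L^2(\Omega,\mu)$ of [1]. For $a,b\in H$, set
$$
(a\otimes b)f:=\langle b,f\rangle\,a,\qquad a\wedge b:=a\otimes b-b\otimes a .
$$
The operator $a\wedge b$ is skew-adjoint, and it has rank 2 when $a$ and $b$ are linearly independent. If they are orthonormal, then $\exp(\theta\,a\wedge b)$ rotates their plane through the angle $\theta$ and fixes its orthogonal complement.

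**Linear operators.** We write $\|A\|$ for the operator norm. The Hilbert-Schmidt norm is given by $\|A\|_{\mathrm{HS}}^2=\sum_j\|Ae_j\|^2$ for any ONB $\{e_j\}$, and it satisfies
$$
\|A\|\le\|A\|_{\mathrm{HS}}=\|A^*\|_{\mathrm{HS}},\qquad \|XAY\|_{\mathrm{HS}}\le\|X\|\,\|A\|_{\mathrm{HS}}\,\|Y\|. \tag{1}
$$

**Orthogonal flows.** For a norm-continuous family $K(t)$ of skew-adjoint operators, the linear ODE
$$
\dot Q(t)=K(t)Q(t),\qquad Q(0)=I \tag{2}
$$
has a unique solution. It is invertible, and it is orthogonal because $\frac{d}{dt}(Q^*Q)=Q^*(K^*+K)Q=0$. Integrating (2) gives
$$
Q(t)-I=\int_0^tK(s)Q(s)\,ds,\qquad\text{so}\qquad \|Q(t)-I\|\le\int_0^t\|K(s)\|\,ds. \tag{3}
$$
A constant generator $S$ gives $Q(t)=e^{tS}$, so the definition in [1] reads as follows.

**Definition 1.** The *Hilbert-Schmidt orthogonal group* is
$$
\mathcal{SO}(HS):=\{e^S:\ S^*=-S,\ \|S\|_{\mathrm{HS}}<\infty\}.
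$$

## 4 Approximating the Orthogonal Group by Averaging

Call a skew-adjoint generator $K(t)$, $0\le t\le T$, *admissible* if it is continuous and bounded in the Hilbert-Schmidt norm and has rank 2 for every $t$. Let $\mathcal Q_T$ be the set of endpoints $Q(T)$ of (2) over all admissible generators. Allowing rank at most 2 would only enlarge this set.

**Theorem 1 (Rank-2 Universality; Kamkari, Nabizadeh, and Solomon [1]).** *For every $T>0$, the set $\mathcal Q_T$ is dense in $\mathcal{SO}(HS)$: given $W\in\mathcal{SO}(HS)$ and $\varepsilon>0$, some admissible generator yields $\|Q(T)-W\|_{\mathrm{HS}}<\varepsilon$.*

*Proof Sketch.* Take $T=1$ and $W=e^S$. For an ONB $e_0,e_1,\dots$ with $e_0$ in the range of $S$, put
$$
u(t):=e_0+\sqrt2\sum_{j=1}^{n-1}\cos(2\pi jt)\,e_j,\qquad B(t):=\tfrac12\,Su(t)\wedge u(t). \tag{4}
$$
The mean of $u\otimes u$ is the projection $P$ onto the first $n$ basis vectors. Hence the mean of $B$ is $\frac12(SP+PS)$, which is close to $S$ for large $n$. Now use the generator $K(t)=B(Nt)$. Each of its $N$ periods acts almost as $e^{S/N}$, and by orthogonality the $N$ errors at most add up. Appendix A gives the complete argument. ∎

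**Comparison with the original proof.** Formula (4) uses only the $n$ vectors $Se_0,\dots,Se_{n-1}$. It requires no invariant planes, no factorization, and no gluing. One could shorten the proof in [1] by omitting the Givens step, since the spectral planes of $S$ already give commuting planar rotations. That version would still rest on the spectral theorem and on switching between planes. Moreover, the bump functions make the generator vanish at each switch, so its rank is only at most 2. The generator (4) is a single trigonometric polynomial whose rank never drops.

**An explicit bound.** The proof bounds the error in terms of $L=\int_0^1\|B\|_{\mathrm{HS}}\,dt$; see (7). Since $Su\perp u$, we have $\|B\|_{\mathrm{HS}}=\|Su\|\,\|u\|/\sqrt2$. Also, $\int_0^1\|u\|^2\,dt=n$ and $\int_0^1\|Su\|^2\,dt\le\|S\|_{\mathrm{HS}}^2$. The Cauchy-Schwarz inequality then gives $L^2\le\frac n2\|S\|_{\mathrm{HS}}^2$, and therefore
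$$
\|Q(1)-e^S\|_{\mathrm{HS}}\le\Big(\sum_{j\ge n}\|Se_j\|^2\Big)^{1/2}+\frac{n+2}{2N}\,\|S\|_{\mathrm{HS}}^2 .
$$

**The meaning of density.** As in [1], density means that every element of $\mathcal{SO}(HS)$ is a limit of elements of $\mathcal Q_T$. The inclusion $\mathcal Q_T\subset\mathcal{SO}(HS)$ is a separate, classical fact, which is neither proved in [1] nor used in either approximation argument. For readers who count it as part of the statement, Appendix B supplies a proof. Spectral theory appears only there.

## 5 Conclusions, Limitations, & Future Work

Rank-2 universality follows from two elementary facts: every skew-adjoint Hilbert-Schmidt operator is nearly the mean of an explicit rank-2 loop, and a fast loop acts like its mean.

The construction in [1] has one feature, beyond the statement of the theorem, that ours lacks: it reaches finite-dimensional rotations exactly. Our generator also oscillates faster as the tolerance shrinks, so a numerical solver would need more steps. We have not tested whether (4) is useful for initializing or designing a learned generator.

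## References

[1] H. Kamkari, M. S. Nabizadeh, and J. Solomon. Learning orthonormal bases for function spaces. arXiv:2605.19959, 2026.

[2] V. Jurdjevic and H. J. Sussmann. Control systems on Lie groups. *Journal of Differential Equations*, 12:313–329, 1972.

[3] D. Lonigro. Rank-one quantum control in infinite dimensions with application to closed waveguides. arXiv:2612.48969.

[4] M. Reed and B. Simon. *Methods of Modern Mathematical Physics I: Functional Analysis*. Academic Press, revised edition, 1980.

[5] D. D'Alessandro. General methods to control right-invariant systems on compact Lie groups and multilevel quantum systems. arXiv:0904.2793, 2009.

[6] D. Burgarth, P. Facchi, G. Gramegna, and K. Yuasa. One bound to rule them all: from Adiabatic to Zeno. *Quantum*, 6:737, 2022. arXiv:2111.08961.

[7] M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 18:1059–1076, 1989.

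[8] C. K. Lauand and S. Meyn. Markovian foundations for quasi-stochastic approximation with applications to extremum seeking control. arXiv:2207.06371, 2022.

[9] P. de la Harpe. *Classical Banach-Lie Algebras and Banach-Lie Groups of Operators in Hilbert Space*. Lecture Notes in Mathematics 285, Springer, 1972.

[10] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

## Appendix A: Proof of Theorem 1

**Theorem 1 (restated).** *Given $T>0$, $W\in\mathcal{SO}(HS)$, and $\varepsilon>0$, some admissible generator yields $\|Q(T)-W\|_{\mathrm{HS}}<\varepsilon$.*

*Proof.* The rescaling $K(t)\mapsto T^{-1}K(t/T)$ reduces the claim to $T=1$. Write $W=e^S$ as in Definition 1. We may assume $S\ne0$, because $I=\exp(2\pi\,a\wedge b)$ for orthonormal $a,b$. Choose an ONB $e_0,e_1,\dots$ with $e_0\in\operatorname{ran}S$. For $n\ge1$, define
$$
u(t)=e_0+\sqrt2\sum_{j=1}^{n-1}\cos(2\pi jt)\,e_j,\qquad 
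B=\tfrac12\,Su\wedge u=\tfrac12\big[S(u\otimes u)+(u\otimes u)S\big],
$$
where the last equality uses $S^*=-S$.

**Rank.** Skew-adjointness gives $\ker S\perp e_0$ and $Su\perp u$. As $\langle u,e_0\rangle=1$, the vectors $u$ and $Su$ are nonzero and orthogonal at all times. So $B$ always has rank 2. It is also a trigonometric polynomial with finite-rank coefficients, so $K(t):=B(Nt)$ is admissible for every integer $N\ge1$. Let $Q$ be its flow (2).

**Mean.** The functions $1,\sqrt2\cos2\pi t,\sqrt2\cos4\pi t,\dots$ are orthonormal on $[0,1]$. Hence $\int_0^1u\otimes u\,dt=\sum_{j<n}e_j\otimes e_j=:P$, and $\int_0^1B\,dt=\frac12(SP+PS)$. Since $(I-P)S=-\big(S(I-P)\big)^*$, it follows that
$$
\Big\|\int_0^1B\,dt-S\Big\|_{\mathrm{HS}}\le\|S(I-P)\|_{\mathrm{HS}}=\Big(\sum_{j\ge n}\|Se_j\|^2\Big)^{1/2}=:\delta_n. \tag{5}
$$

**Flow.** Put $U=Q(1/N)$ and $V=e^{S/N}$. The generator has period $1/N$, so $Q(1)=U^N$. Both $U$ and $V$ are orthogonal, and $U^N-V^N=\sum_{k=0}^{N-1}U^{N-1-k}(U-V)V^k$. By (1) and (3),
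$$
\|Q(1)-e^S\|_{\mathrm{HS}}\le N\|U-V\|_{\mathrm{HS}}=\Big\|\int_0^1\big[B(t)\,Q(t/N)-S\,e^{tS/N}\big]\,dt\Big\|_{\mathrm{HS}}. \tag{6}
$$
Let $L:=\int_0^1\|B\|_{\mathrm{HS}}\,dt$, which does not depend on $N$. For $0\le t\le1$, (3) gives $\|Q(t/N)-I\|\le L/N$ and $\|e^{tS/N}-I\|\le\|S\|_{\mathrm{HS}}/N$. Replacing these two factors in (6) by $I$ and applying (5), we obtain
$$
\|Q(1)-e^S\|_{\mathrm{HS}}\le\delta_n+\frac{L^2+\|S\|_{\mathrm{HS}}^2}{N}. \tag{7}
$$
Because $S$ is Hilbert-Schmidt, we can choose $n$ with $\delta_n<\varepsilon/2$. Then choose $N$ so that the last term is below $\varepsilon/2$. ∎

## Appendix B: Endpoints Lie in the Group

This appendix is independent of Appendix A. It records the classical parity argument that separates rotations from reflections; see [9] for background on these groups.

**Proposition 2.** *If $K(t)$ is skew-adjoint and continuous in the Hilbert-Schmidt norm on $[0,T]$, then the solution of (2) satisfies $Q(T)\in\mathcal{SO}(HS)$.*

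*Proof.* By (3), $Q(t)-I$ is Hilbert-Schmidt. On the complexification of $H$ it is therefore compact and normal. By the spectral theorem for such operators [10], the space is the orthogonal sum of the eigenspaces $E_\lambda(t)$ of the unitary operator $Q(t)$, and each spectral value $\lambda\neq1$ is an isolated eigenvalue of finite multiplicity. Complex conjugation exchanges $E_\lambda(t)$ and $E_{\bar\lambda}(t)$.

We claim that $m(t):=\dim E_{-1}(t)$ is even. Fix $t_0$, and take a closed disc of radius less than 1, centered at $-1$, that contains no other spectral value of $Q(t_0)$. Let $\Gamma$ be its boundary. For $t$ near $t_0$, the projection
$$
\frac1{2\pi i}\oint_\Gamma\big(z-Q(t)\big)^{-1}dz
$$
onto the eigenspaces inside $\Gamma$ is defined and norm-continuous in $t$, so its rank stays equal to $m(t_0)$. The eigenvalues inside $\Gamma$ other than $-1$ come in conjugate pairs, so $m(t)\equiv m(t_0)\pmod 2$. The parity is thus locally constant, and $m(0)=0$ proves the claim.

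Choose a real ONB $a_1,b_1,\dots,a_r,b_r$ of $E_{-1}(T)$, and set $S=\pi\sum_k a_k\wedge b_k$ on this space. On each $E_{e^{i\theta}}(T)$ with $|\theta|<\pi$, let $S$ be multiplication by $i\theta$. Then $S$ is skew-adjoint and $e^S=Q(T)$. It commutes with conjugation, so it restricts to $H$. Finally, $|\theta|\le\frac\pi2|e^{i\theta}-1|$ for $|\theta|\le\pi$, which gives $\|S\|_{\mathrm{HS}}\le\frac\pi2\|Q(T)-I\|_{\mathrm{HS}}<\infty$. ∎
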